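# Bilevel invex equilibrium problems with projection kernels: existence without an ambient convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Wan and Zou solved bilevel invex equilibrium problems on an invex set $K$ by working in a convex superset, under two assumptions that confine the solutions to convex subsets of $K$. We ask whether invexity itself produces solutions. Their kernels have the form $\eta(x,y)=P(y)(x-y)$, where $P$ is a continuous field of projections. For compact $K\subseteq R^n$ and real-valued bifunctions, we show that both assumptions can be deleted if the other hypotheses are kept. The reason is that $K$ has an affine retraction onto a convex subset which increases no lower semicontinuous preinvex function. For compact $K$ in a Banach space, and $P$ of finite rank with modulus of continuity $o(\sqrt\delta)$ along $\eta$-segments, we prove a theorem of Brouwer type. It yields solutions without monotonicity or preinvexity. A rank-one example in an infinite-dimensional Hilbert space shows that the modulus $O(\sqrt\delta)$ does not suffice.

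**Keywords** Bilevel invex equilibrium problem · Variational-like inequality · Projection kernel · Convex retract · Fixed point theorem

## 1 Introduction

The equilibrium problem of Blum and Oettli [2] contains the variational inequality of Hartman and Stampacchia [9], which is solvable for every continuous operator on a nonempty compact convex subset of $R^n$. Replacing the direction $x-y$ by a kernel $\eta(x,y)$ leads to the variational-like inequalities of Parida, Sahoo and Kumar [14] and to the invex equilibrium problems of Noor [12]. Their natural feasible sets are invex. The standard existence proofs, however, apply a fixed point or KKM theorem on a convex set (see, e.g., [14,15]). Some restriction on $\eta$ is needed for invexity to have geometric content, since every set is invex for $\eta=0$, as Zălinescu [17] has stressed.

Guu and Li [8] studied vector problems of this kind on nonconvex sets, and Moudafi [11] studied bilevel equilibrium problems. Chen, Wan and Zou [4] combined the two directions.

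Throughout, $E$ is a real Banach space, and co and clco denote the convex hull and the closed convex hull. The set $K\subseteq E$ is nonempty and *invex* with respect to $\eta$, that is,
$$y+t\eta(x,y)\in K,\qquad \forall x,y\in K,\ t\in[0,1].$$
Let $\Phi,\Psi:K\times E\to R$. The bilevel problem of Hartman-Stampacchia type in [4], denoted (HSBEP), has the lower and upper solution sets
$$S_{HS}=\{y\in K:\Psi(y,\eta(z,y))\ge0\ \ \forall z\in K\},$$
$$\aleph_{HS}=\{x\in S_{HS}:\Phi(x,\eta(y,x))\ge0\ \ \forall y\in S_{HS}\}.$$
The problem of Minty type, denoted (MBEP), has the solution sets
$$S_M=\{y\in K:\Psi(z,-\eta(z,y))\le0\ \ \forall z\in K\},$$
$$\aleph_M=\{x\in S_M:\Phi(y,-\eta(y,x))\le0\ \ \forall y\in S_M\}.$$

In [4, Theorem 2.1], $E=R^n$. The kernel is affine in its first argument, continuous in its second, zero on the diagonal, and satisfies
$$\eta(y+t\eta(x,y),y)=t\eta(x,y),\qquad \forall x,y\in K,\ t\in(0,1).\tag{1.1}$$
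The proof applies Fan's KKM theorem [7] in a convex set $\mathcal K\supseteq K$. Hypothesis (iv) of that theorem brings the resulting point back to $K$, by requiring every point of $\mathcal K$ outside a compact convex subset of $K$ to violate the Minty inequality. Hypothesis (v) similarly confines the upper solutions to a compact convex subset of $S_{HS}$. Neither hypothesis follows from compactness of $K$. This suggests a question.

*For these kernels, does the invexity of a compact set $K$ produce solutions, with no convex set supplied in advance?*

We give three results.

1. In $R^n$, for compact $K$, hypotheses (iv) and (v) can both be deleted (Theorem 2.2).
2. Suppose that the kernel has modulus of continuity $o(\sqrt\delta)$ along $\eta$-segments. Then the Hartman-Stampacchia theorem holds on compact $K$ for every continuous operator. This is true in any Banach space for kernels of finite rank (Theorems 2.3 and 2.4).
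3. In an infinite-dimensional Hilbert space, the second statement fails with $O(\sqrt\delta)$ in place of $o(\sqrt\delta)$ (Theorem 2.5).

We do not decide whether continuity alone suffices for the second statement in $R^n$.

Other existence results without convexity impose structure on the bifunction, as in [3], or concern star-shaped sets, as does the recent theorem of Brouwer type in [5]. The sets considered here need not be contractible, and Theorem 2.3 applies to arbitrary continuous maps.

We now collect the definitions and lemmas used below.

**Definition 1.1** [16] A function $f:K\to R$ is *preinvex* if
$$f(y+t\eta(x,y))\le(1-t)f(y)+tf(x),\qquad\forall x,y\in K,\ t\in(0,1).$$

Such functions are called invex in [4]. If $f$ is lower semicontinuous, the inequality extends to $t=1$, and the sublevel sets of $f$ are invex.

**Definition 1.2** The map $\eta$ is an *affine kernel* if $\eta(x,y)=P(y)(x-y)$, where each $P(y)$, $y\in K$, is a bounded linear operator on $E$. This formula then defines $\eta(x,y)$ for all $x\in E$. It is a *projection kernel* if, in addition, each $P(y)$ is a projection of finite rank and $P$ is norm continuous on $K$.

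For an affine kernel put
$$r_y(x)=y+\eta(x,y),\qquad K(y)=r_y(K)\subseteq K.$$
For a projection kernel, $r_y$ is idempotent. The *slice* $K(y)$ is then the union of the $\eta$-segments issuing from $y$, so it is star-shaped about $y$. The modulus of continuity along $\eta$-segments is
$$\omega(\delta)=\sup\{\|P(z)-P(y)\|:y\in K,\ z\in K(y),\ \|z-y\|\le\delta\}.$$
We shall use the condition

**(R)** $\omega(\delta)=o(\sqrt\delta)$ as $\delta\to0^+$.

It holds, for instance, if $P$ is Hölder continuous with exponent greater than $1/2$.

**Lemma 1.1** *Let $E=R^n$. Let $\eta:\mathrm{co}K\times K\to R^n$ be affine in the first argument and continuous in the second, with $\eta(y,y)=0$ for $y\in K$, and let (1.1) hold. Then $\eta$ is a projection kernel. If $\eta$ is also skew, that is, $\eta(x,y)+\eta(y,x)=0$ on $K\times K$, then $P$ can be taken Lipschitz, so (R) holds.*

*Proof* Let $V=\mathrm{span}(K-K)$, and let $\pi$ be the orthogonal projection onto $V$. We have $\eta(x,y)=L(y)(x-y)$ with $L(y)$ linear on $V$. Since $K-y$ spans $V$, invexity gives $L(y)V\subseteq V$, and (1.1) gives $L(y)^2=L(y)$. Put $P(y)=L(y)\pi$.

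Choose a basis $\{x_j-x_0\}$ of $V$ with $x_0,x_j\in K$. Then
$$P(y)(x_j-x_0)=\eta(x_j,y)-\eta(x_0,y)$$
is continuous in $y$. In the skew case it equals $\eta(y,x_0)-\eta(y,x_j)$, which is affine in $y$. □

Conversely, every projection kernel satisfies (1.1). The hypotheses on the bifunctions in [4, Theorem 2.1(ii),(iii)] are the following. We impose them on $K$ only.

**(H1)** Each $\Psi(y,\cdot)$ is positively homogeneous and generalized subodd. The latter means that $\sum_j\Psi(y,d_j)\ge0$ for every finite family with $\sum_jd_j=0$.

**(H2)** Each $\Psi(y,\cdot)$ is continuous. For $y,z\in K$, the map $t\mapsto\Psi(y+t\eta(z,y),-\eta(z,y))$ is continuous at $0^+$, and $\Psi$ is $\eta$-pseudomonotone:
$$\Psi(y,\eta(z,y))\ge0\ \Rightarrow\ \Psi(z,-\eta(z,y))\le0.$$

**(H3)** For each $z\in K$, the function $\varphi_z(y)=\Psi(z,-\eta(z,y))$ is preinvex on $K$.

**Lemma 1.2** [4, Lemma 2.1] *Let $E=R^n$. If (1.1), (H1) and (H2) hold, then $S_{HS}=S_M$.*

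**Lemma 1.3** [13] *Every nonempty compact Hausdorff topological semigroup contains an idempotent.*

## 2 Main results

We first construct a convex set inside $K$ and use it to solve (HSBEP) and (MBEP). We then remove monotonicity and examine how much regularity this requires.

The first proof uses a minimal idempotent of a compact semigroup, a device familiar from the work of de Leeuw and Glicksberg [6]. It needs neither (1.1) nor continuity of $P$.

**Theorem 2.1** *Let $K\subseteq R^n$ be compact and invex with respect to an affine kernel. There is an affine idempotent $e$ of the affine hull of $K$ such that:*

*(i) $\Omega=e(K)$ is a compact convex subset of $K$;*

*(ii) every lower semicontinuous preinvex $f:K\to R$ is convex on $\Omega$ and satisfies $f(ex)\le f(x)$ for all $x\in K$.*

*Proof* Let $X$ be the affine hull of $K$. Let $\Sigma$ be the closure, in the space of affine self-maps of $X$, of the finite compositions of the maps $r_y$, $y\in K$. Each element of $\Sigma$ maps $K$ into $K$, and $K$ contains an affine basis of $X$. Hence $\Sigma$ is a compact semigroup.

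For $f$ as in (ii), preinvexity at $t=1$ gives $f(r_yx)\le f(x)$. By composition and lower semicontinuity,
$$f(\sigma x)\le f(x),\qquad\forall\sigma\in\Sigma,\ x\in K.\tag{2.1}$$

Call $\dim\sigma(X)$ the rank of $\sigma$. By Lemma 1.3, the closure of $\{\sigma^k:k\ge1\}$ contains an idempotent, and its image lies in $\sigma(X)$. Thus the least rank in $\Sigma$ is attained by an idempotent $e$. Put $\Omega=e(K)=K\cap e(X)$.

Fix $x,y\in\Omega$ and let $\sigma=er_ye$. Some limit $e'=\lim_j\sigma^{k_j}$, with $k_j\ge1$, is idempotent. Its image lies in $e(X)$, so it equals $e(X)$ by minimality. Hence $e'x=x$.

Let $x'\in\Omega$ be a cluster point of $\sigma^{k_j-1}x$. Then $er_yx'=\sigma x'=x$. Also $f(x')\le f(x)$, by (2.1) and lower semicontinuity. For $t\in[0,1]$,
$$e\big(y+t\eta(x',y)\big)=(1-t)y+t\,er_yx'=(1-t)y+tx.$$
The left side belongs to $\Omega$, which proves (i). By (2.1),
$$f((1-t)y+tx)\le f(y+t\eta(x',y))\le(1-t)f(y)+tf(x).$$
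Together with (2.1) for $\sigma=e$, this proves (ii). □

To include unbounded sets we use the following condition, which is automatic when $K$ is compact.

**(C)** There are $z_1,\dots,z_k\in K$ such that $\max_i\varphi_{z_i}$ has bounded sublevel sets in $K$.

**Theorem 2.2** *Let $K\subseteq R^n$ be closed and invex with respect to a projection kernel. Let $\Psi$ and $\Phi$ satisfy (H1)–(H3), and let $\Psi$ satisfy (C). Then $S_{HS}=S_M$ and $\aleph_{HS}=\aleph_M$, and these sets are nonempty, compact and invex.*

*Proof* Each $\varphi_z$ is continuous. Suppose first that $K$ is compact, and take $e$ and $\Omega$ from Theorem 2.1. We claim that
$$\Psi(y,\eta(er_yz,y))\le\Psi(y,\eta(z,y)),\qquad\forall y\in\Omega,\ z\in K.\tag{2.2}$$
Indeed, if $y+td\in K$ for all small $t>0$, then
$$t^{-1}\varphi_y(y+td)=\Psi(y,P(y+td)d)\longrightarrow\Psi(y,P(y)d)\qquad(t\to0^+).$$
Put $d=\eta(z,y)$ and $d'=er_yz-y$. Since $e(y+td)=y+td'$, Theorem 2.1(ii) gives $\varphi_y(y+td')\le\varphi_y(y+td)$. Divide by $t$ and let $t\to0^+$. As $P(y)d=d$, we obtain (2.2).

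Suppose that $S_M\cap\Omega=\emptyset$. The open sets $\{\varphi_z>0\}$ then cover $\Omega$. Choose finitely many $x_i\in K$ and a continuous partition of unity $\{\beta_i\}$ on $\Omega$ such that $\beta_i(y)>0$ implies $\varphi_{x_i}(y)>0$. The continuous map
$$y\mapsto\sum_i\beta_i(y)\,er_yx_i$$
sends $\Omega$ into itself, so it has a fixed point $y$ by Brouwer's theorem. At this point $\sum_i\beta_i(y)\eta(er_yx_i,y)=0$. By (H1), some $i$ with $\beta_i(y)>0$ satisfies $\Psi(y,\eta(er_yx_i,y))\ge0$. Then (2.2) and pseudomonotonicity give $\varphi_{x_i}(y)\le0$, a contradiction. Thus $S_M\ne\emptyset$.

In the general case put $L_c=\{y\in K:\max_i\varphi_{z_i}(y)\le c\}$, with the $z_i$ from (C). These sets are compact and invex, and they increase to $K$. For large $c$ they contain all the $z_i$. The compact case gives $y_c\in L_c$ with $\varphi_z(y_c)\le0$ for all $z\in L_c$. In particular $y_c\in L_0$, and any cluster point of $y_c$ as $c\to\infty$ lies in $S_M$.

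The set $S_M=\bigcap_{z\in K}\{\varphi_z\le0\}$ is closed, invex and contained in $L_0$. It equals $S_{HS}$ by Lemma 1.2. So far only $\Psi$ has been used. Conditions (H1)–(H3) pass to invex subsets, so we may apply the same result to $\Phi$ on the compact invex set $S_{HS}$. This gives the assertions about $\aleph_{HS}$ and $\aleph_M$. □

**Remark 2.1** The last step works whenever $S_{HS}$ is nonempty and compact, however this was established. Hence, for real-valued bifunctions, hypothesis (v) of [4, Theorem 2.1] is redundant for unbounded $K$ as well.

**Example 2.1** Let $K=[-1,1]\times S^1\subseteq R^3$, $\eta(x,y)=(x_1-y_1,0,0)$ and $\Phi(y,d)=\Psi(y,d)=y_1d_1$. Theorem 2.2 applies, and $S_{HS}=\aleph_{HS}=\{0\}\times S^1$. This circle lies in no convex subset of $K$. Therefore no extension of the data to a convex superset satisfies hypothesis (iv) of [4].

We turn to problems without monotonicity.

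**Lemma 2.1** *Let $K\subseteq E$ be compact and invex with respect to a projection kernel, and let $V$ be the closed span of $K-K$. Then $V$ is invariant under every $P(y)$. There is $M\ge1$ such that every finite product of the operators $P(y)$ has norm at most $M$ on $V$.*

*Proof* Since $P(y)(x-x')=r_yx-r_yx'$, every product $\Pi$ maps the bounded set $K-K$ into itself. Thus $V$ is invariant, and $\sup_\Pi\|\Pi v\|<\infty$ for each $v\in\mathrm{span}(K-K)$. We include the empty product and restrict all operators to $V$.

The space $P(y)\,\mathrm{span}(K-K)$ is finite-dimensional. It therefore equals $P(y)V$, and it lies in $\mathrm{span}(K-K)$. Hence $M_y=\sup_\Pi\|\Pi P(y)\|$ is finite. If $\|P(z)-P(y)\|\le1/2$, the identity
$$\Pi P(z)=\Pi P(z)P(y)+\Pi P(z)(P(z)-P(y))$$
gives $\|\Pi P(z)\|\le2M_y$. Finitely many such neighbourhoods cover $K$. □

The next proof transports a slice along a path by a product of nearby projections. This technique, and the identity behind (2.3), come from the theory of pairs and families of projections; see Kato [10]. Here the path must be constructed together with the transport, so that it stays in $K$.

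**Theorem 2.3** *Let $K\subseteq E$ be compact and invex with respect to a projection kernel satisfying (R). Then:*

*(i) every slice $K(a)$, $a\in K$, is convex;*

*(ii) for every continuous $g:K\to\mathrm{clco}K$ there is $y\in K$ with $\eta(g(y),y)=0$.*

*Proof* Put $C=\mathrm{clco}K$ and $\Delta=\operatorname{diam}K$. We may assume $\Delta>0$. Every composition of maps $r_y$ sends $C$ into $C$ and is $M$-Lipschitz there, by Lemma 2.1.

Let $z\in K(y)$, and write $P=P(y)$, $Q=P(z)$. Both $r_y$ and $r_z$ fix $z$. With the origin at $z$, they are the linear maps $P$ and $Q$. From $PQP-P=-P(P-Q)^2P$ and the symmetric identity we obtain, for $x\in C$,
$$\max\{\|r_yr_zr_yx-r_yx\|,\ \|r_zr_yr_zx-r_zx\|\}\le M\Delta\,\omega(\|z-y\|)^2.\tag{2.3}$$

Fix $a\in K$, $p\in K(a)$ and an integer $N\ge1$. The points $p_k=a+\frac kN(p-a)$, $0\le k\le N$, belong to $K(a)$. Define
$$y_0=a,\qquad T_0=r_a,\qquad y_{k+1}=T_kp_{k+1},\qquad T_{k+1}=r_{y_{k+1}}T_k.$$
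By induction, $T_k(K)\subseteq K(y_k)$ and $T_kp_k=y_k$. Therefore
$$y_{k+1}\in K(y_k),\qquad\|y_{k+1}-y_k\|=\frac{\|T_kp-T_ka\|}N\le\frac\Delta N,\qquad y_N=T_Np.$$

Write $r_k=r_{y_k}$ and $U_k=r_0r_1\cdots r_k$. Put $\varepsilon_N=NM^2\Delta\,\omega(\Delta/N)^2$, which tends to zero by (R). We claim that
$$\|U_NT_Nx-r_0x\|\le\varepsilon_N,\qquad\|T_NU_Nx-r_Nx\|\le\varepsilon_N,\qquad\forall x\in C.\tag{2.4}$$

For the first bound, note that
$$U_{k+1}T_{k+1}=U_k(r_kr_{k+1}r_k)T_k,\qquad U_kT_k=U_kr_kT_k.$$
By (2.3), these maps differ on $C$ by at most $\varepsilon_N/N$. Sum over $k$ and use $U_0T_0=r_0$.

For the second bound, put $W_k=r_N\cdots r_{k+1}r_kr_{k+1}\cdots r_N$, so that $W_0=T_NU_N$ and $W_N=r_N$. One passes from $W_k$ to $W_{k+1}$ by replacing the middle factor $r_{k+1}r_kr_{k+1}$ by $r_{k+1}$. By (2.3), each replacement changes the map on $C$ by at most $\varepsilon_N/N$. This proves (2.4).

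(i) Let $p'\in K(a)$ and $t\in[0,1]$, and put $x=(1-t)p+tp'$. Since $K(y_N)$ is star-shaped about $y_N$,
$$T_Nx=(1-t)y_N+tT_Np'\in K(y_N).$$
Hence $U_NT_Nx\in K(a)$. By (2.4), this point is within $\varepsilon_N$ of $r_0x=x$. As $K(a)$ is closed, $x\in K(a)$.

(ii) By (i), $K(a)$ is a compact convex set of finite dimension, and $U_N(C)\subseteq K(a)$. The point $y_N$ and the affine map $U_N$ depend continuously on $p$. So $p\mapsto U_Ng(y_N)$ has a fixed point $p\in K(a)$ by Brouwer's theorem. For this $p$ we have $y_N=T_Np=T_NU_Ng(y_N)$. By (2.4),
$$\|\eta(g(y_N),y_N)\|=\|r_Ng(y_N)-y_N\|\le\varepsilon_N.$$
The continuous function $y\mapsto\|\eta(g(y),y)\|$ thus has minimum zero on $K$. □

For $E=R^n$ and $\eta(x,y)=x-y$, assertion (ii) is Brouwer's theorem. It allows us to replace (H2) and (H3) by the following condition.

**(U)** For each $z\in K$, the map $y\mapsto\Psi(y,\eta(z,y))$ is upper semicontinuous on $K$.

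**Theorem 2.4** *Let $K\subseteq E$ be invex with respect to a projection kernel satisfying (R).*

*(i) If $K$ is compact and $\Psi$ satisfies (H1) and (U), then $S_{HS}$ is nonempty and compact.*

*(ii) Let $E=R^n$ and let $K$ be closed. If $\Psi$ satisfies (H1)–(H3) and (C), and $\Phi$ satisfies (H1) and (U), then $\aleph_{HS}$ is nonempty and compact.*

*Proof* (i) The set $S_{HS}$ is closed by (U). Suppose it is empty. Then there are finitely many $z_i\in K$ and a continuous partition of unity $\{\beta_i\}$ on $K$ such that $\beta_i(y)>0$ implies $\Psi(y,\eta(z_i,y))<0$. Theorem 2.3, applied to $g=\sum_i\beta_iz_i$, gives $y\in K$ with $\sum_i\beta_i(y)\eta(z_i,y)=0$. By (H1), $\sum_i\beta_i(y)\Psi(y,\eta(z_i,y))\ge0$, a contradiction.

(ii) By the proof of Theorem 2.2, $S_{HS}$ is nonempty, compact and invex. Its slices are contained in those of $K$, so (R) holds on $S_{HS}$. Apply (i) to $\Phi$ on this set. □

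**Example 2.2** Consider the Möbius band
$$K=\{(\tau e^{i\alpha},e^{2i\alpha}):\tau\in[-1,1],\ \alpha\in R\}\subseteq\mathbb C^2,$$
with $P(y)d=(\frac12(d_1+y_2\overline{d_1}),0)$. This is the orthogonal projection onto the direction of the ruling through $y$. The set $K$ is invex, its slices are the rulings, and $P$ is Lipschitz. So Theorems 2.3 and 2.4(i) apply, although the self-map $(y_1,y_2)\mapsto(iy_1,-y_2)$ of $K$ has no fixed point.

**Example 2.3** Identity (1.1) cannot be omitted from Theorem 2.4(i), even for polynomial affine kernels in the plane. Let $K=\{y\in\mathbb C:1\le|y|\le2\}$, write $\rho=|y|$, and put
$$\eta(x,y)=\tfrac1{48}\langle y-x,y\rangle\,(i+1-\rho^2)y,$$
where $\langle\cdot,\cdot\rangle$ is the real inner product. For $x,y\in K$ and $t\in[0,1]$, the point $y+t\eta(x,y)$ has modulus
$$\rho'=\rho\,|1-\tau(\rho^2-1)+i\tau|\qquad\text{for some }\tau\in[-\rho(2-\rho)/48,\ 1/6].$$
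If $\tau\le0$, then $\rho\le\rho'\le\rho(1+|\tau|\rho^2)\le2$. If $\tau\ge0$, then $\rho'\ge\rho-\tau\rho(\rho^2-1)\ge1$. In that case $\rho'\le\rho$ when $\rho^2\ge2$, and $\rho'^2\le2(1+\tau^2)\le4$ otherwise. So $K$ is invex. For $\Psi(y,d)=-\langle iy,d\rangle$ we have $\Psi(y,\eta(-y,y))=-\rho^4/24<0$. Hence $S_{HS}=\emptyset$.

It remains to show that (R) is sharp in Hilbert space. Let $\mathbb T=R/2\pi\mathbb Z$, and let $|x|$ be the distance from $x\in\mathbb T$ to $0$. Put $\ell=1/100$ and
$$b(x)=\max\Big\{0,\frac{32^{1-|x|/\ell}-1}{31}\Big\},\qquad q(x)=1+\sin x,\qquad w=q-b,$$
$$F=b+\tfrac18w=\tfrac78b+\tfrac18q,\qquad G=1-F.$$

The function $b$ vanishes for $|x|\ge\ell$. For $|x|\le\ell$, convexity in $|x|$ gives $1-b(x)\ge100|x|$, and so
$$w(x)\ge\tfrac12(1-b(x))\ge50|x|.\tag{2.5}$$
Thus $w\ge0$ and $b(x)|x|\le w(x)/50$ on all of $\mathbb T$. Moreover, $G(x)\ge87|x|$ for $|x|\le\ell$, and $G\ge3/4$ elsewhere. Consequently,
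$$0\le F\le q,\qquad F(0)=1,\qquad G(x)\ge\tfrac14(1-\cos x)\ge0.\tag{2.6}$$
For $u\in R$, write $\zeta(u)=u-i(1-u)$.

**Lemma 2.2** *Let $\mu$ be a probability measure on $\mathbb T$ with $\int e^{ix}d\mu=\zeta(u)$, where $0\le u\le1/2$. Put $s=\int F\,d\mu$. Then $0\le s\le u$, and*
$$sF(-t)\le\int F(x-t)\,d\mu(x)\le1-s+sF(-t),\qquad\forall t\in\mathbb T.$$

*Proof* The measure $\mu$ has the same mass and first Fourier coefficient as $(1-u)\delta_{-\pi/2}+u\delta_0$. So, for trigonometric polynomials $h$ of degree at most one,
$$\int h\,d\mu=(1-u)h(-\pi/2)+uh(0).\tag{2.7}$$
Put $\sigma=\int b\,d\mu$ and $D=\int w\,d\mu$. Then $\sigma+D=u$ and $0\le s=\sigma+D/8\le u$.

*Lower bound.* We have
$$b(x-t)\ge b(x)b(-t)-\tfrac18w(x)w(-t).\tag{2.8}$$
This is clear if $|x|\ge\ell$ or $|t|\ge\ell$. Otherwise, $|x-t|\le|x|+|t|$ and a direct expansion give
$$b(x-t)\ge\frac{32^{1-(|x|+|t|)/\ell}-1}{31}=b(x)b(-t)-\frac{(1-b(x))(1-b(-t))}{32},$$
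and (2.8) follows from (2.5). By (2.7), $\int q(x-t)\,d\mu\ge uq(-t)$. Hence, with $b$ and $w$ evaluated at $-t$,
$$\int F(x-t)\,d\mu\ge\tfrac78\big(\sigma b-\tfrac18Dw\big)+\tfrac18(\sigma+D)(b+w)=\big(\sigma+\tfrac18D\big)\big(b+\tfrac18w\big)=sF(-t).$$

*Upper bound for $|t|\le2\ell$.* Use $F\le q$, $s\le u$, $0\le G\le1-q/8$ and (2.7) to get
$$\int F(x-t)\,d\mu+sG(-t)\le1-\cos t+u\big(1+\tfrac78q(-t)\big)\le0.0002+\tfrac12\big(1+\tfrac78\cdot1.02\big)<1.$$

*Upper bound for $|t|>2\ell$.* Put $h(x)=\frac14(1-\cos(x-t))$ and $\psi(x)=G(x-t)-h(x)$. By (2.6), $\psi\ge0$. On $[-\ell,\ell]$ we have $b(x-t)=0$, so $\psi$ is $\frac12$-Lipschitz there. Therefore, on all of $\mathbb T$,
$$\psi(x)\ge b(x)\psi(x)\ge b(x)\psi(0)-\tfrac12b(x)|x|\ge b(x)\psi(0)-\tfrac1{100}w(x).$$
Next, $h(-\pi/2)+h(0)=\frac14(2+\sin t-\cos t)>\frac17$. Since $1-u\ge D$ and $u=\sigma+D$, (2.7) gives $\int h\,d\mu\ge\sigma h(0)+D/7$. Adding the two estimates and using $G\le1$, we find
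$$\int G(x-t)\,d\mu\ge\sigma G(-t)+\big(\tfrac17-\tfrac1{100}\big)D\ge sG(-t).$$
This is the required bound. □

**Theorem 2.5** *There is a compact subset $K$ of a separable Hilbert space which is invex with respect to a projection kernel of rank one with $\omega(\delta)=O(\sqrt\delta)$, and for which:*

*(i) some continuous $g:K\to K$ satisfies $\eta(g(y),y)\ne0$ for all $y\in K$;*

*(ii) $S_{HS}=\emptyset$ for some continuous $\Psi$ that is linear in its second argument.*

*Proof* Let $E=H^{-1}(\mathbb T)$, the dual of the real Sobolev space $H^1(\mathbb T)$. Since $H^1$ embeds compactly in $C(\mathbb T)$, the probability measures form a norm compact subset of $E$. Define $f_t\in E^*$ by $f_t(y)=\langle y,F(\cdot-t)\rangle$. Below, $c$ denotes various constants. We have
$$\|\delta_t-\delta_{t'}\|+\|f_t-f_{t'}\|\le c|t-t'|^{1/2}.\tag{2.9}$$
For the Dirac masses this follows from the Cauchy-Schwarz inequality. For $f_t$ it holds because $F$ is Lipschitz and $F'$ has bounded variation, so that
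$$\int|F'(x-t)-F'(x-t')|^2dx\le2\|F'\|_\infty\operatorname{Var}(F')\,|t-t'|.$$

*The set.* For $y\in E$ put $m(y)=\langle y,\cos\rangle+i\langle y,\sin\rangle$. Note that $|\zeta(u)|^2=\frac12+2(u-\frac12)^2$. Hence, whenever $|m(y)|^2\ge1/2$, there is a unique representation
$$m(y)=e^{i\theta(y)}\zeta(u(y)),\qquad\theta(y)\in\mathbb T,\quad u(y)\le\tfrac12,$$
and $\theta$ and $u$ are continuous. Put $s(y)=f_{\theta(y)}(y)$. If $s(y)<1$, put
$$v(y)=\frac{\delta_{\theta(y)}-y}{1-s(y)},\qquad a(y)=\delta_{\theta(y)}-v(y)=\frac{y-s(y)\delta_{\theta(y)}}{1-s(y)}.$$
Let $J(y)$ be the segment from $a(y)$ to $\delta_{\theta(y)}$. Note that $y=a(y)+s(y)v(y)$.

Let $\mathcal M$ be the compact set of probability measures $\mu$ with $|m(\mu)|^2\ge1/2$. For such $\mu$, the bound $|m(\mu)|\le1$ gives $u(\mu)\ge0$. Apply Lemma 2.2 to $\mu$ rotated by $-\theta(\mu)$. It yields $0\le s(\mu)\le1/2$ and $0\le f_t(a(\mu))\le1$ for every $t$. Define
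$$K=\bigcup_{\mu\in\mathcal M}J(\mu).$$
This is a continuous image of $\mathcal M\times[0,1]$, so it is compact. Since $0\le F\le1$, we have
$$0\le f_t(x)\le1,\qquad\forall x\in K,\ t\in\mathbb T.\tag{2.10}$$

Let $y\in J(\mu)$ with $\mu\in\mathcal M$, and write $\theta,u,s$ for the values at $\mu$. Then $y=\mu+\lambda(\delta_\theta-\mu)$ with $-s/(1-s)\le\lambda\le1$. Since $\zeta$ is affine and $\zeta(1)=1$,
$$m(y)=e^{i\theta}\zeta(u+\lambda(1-u)).$$
In particular $|m(y)|^2\ge1/2$. If $\lambda\ge0$, then $y\in\mathcal M$. If $\lambda\le0$, then
$$\theta(y)=\theta,\qquad s(y)=s+\lambda(1-s)\in[0,s],\qquad v(y)=v(\mu),$$
so $J(y)=J(\mu)$. In both cases,
$$0\le s(y)\le\tfrac12,\qquad y\in J(y)\subseteq K.\tag{2.11}$$

*The kernel.* For $y\in K$ put $P(y)d=f_{\theta(y)}(d)\,v(y)$. As $f_{\theta(y)}(v(y))=1$, this is a projection of rank one, and it is norm continuous in $y$. By (2.10), for $x,y\in K$,
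$$y+\eta(x,y)=a(y)+f_{\theta(y)}(x)v(y)\in J(y).$$
Together with (2.11), this shows that $K$ is invex and $K(y)\subseteq J(y)$.

*The modulus.* Let $z\in J(y)$. Then $m(z)=e^{i\theta(y)}\zeta(u')$ for some $u'\le1$, and
$$|u'-u(y)|=|m(z)-m(y)|/\sqrt2\le c\|z-y\|.$$
If $u'\le1/2$, then $\theta(z)=\theta(y)$. Otherwise $u(z)=1-u'$, and
$$\big|e^{i(\theta(z)-\theta(y))}-1\big|=\frac{|\zeta(u')-\zeta(1-u')|}{|\zeta(1-u')|}\le4\big(u'-\tfrac12\big)\le4(u'-u(y)).$$
Thus $|\theta(z)-\theta(y)|\le c\|z-y\|$ in both cases. By (2.9), (2.11) and the boundedness of $K$, each of $s$, $v$ and $P$ changes by at most $c\|z-y\|^{1/2}$ between $y$ and $z$. So $\omega(\delta)=O(\sqrt\delta)$.

*Nonexistence.* Put $g(y)=\delta_{\theta(y)}\in K$ and $\Psi(y,d)=-f_{\theta(y)}(d)$. By (2.11),
$$\Psi(y,\eta(g(y),y))=s(y)-1\le-\tfrac12,\qquad\forall y\in K.$$
This proves both assertions. □

**Remark 2.2** The set in Theorem 2.5 spans an infinite-dimensional space. Whether (R) can be omitted from Theorems 2.3 and 2.4 when $E=R^n$ is left open. Theorems 2.1 and 2.2 do not use (R).

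## 3 Applications

We apply the results of Sect. 2 to invex versions of the two models treated in [4, Sect. 3]. In this section, $K\subseteq R^n$ is compact and invex with respect to a projection kernel, and $A:K\to R^n$ is continuous. Put
$$S_A=\{y\in K:\langle A(y),\eta(z,y)\rangle\ge0\ \ \forall z\in K\}.$$
We call $A$ *admissible* if $\Psi(y,d)=\langle A(y),d\rangle$ is $\eta$-pseudomonotone and satisfies (H3). This bifunction always satisfies (H1), (U) and the continuity requirements in (H2).

**(I) Bilevel variational-like inequalities.** Given $B:K\to R^n$, consider the problem
$$\text{find }x\in S_A\text{ such that }\langle B(x),\eta(y,x)\rangle\ge0,\quad\forall y\in S_A.\tag{3.1}$$
For $\eta(y,x)=y-x$, this is the problem of Anh, Kim and Muu [1].

**Theorem 3.1** *Let $A$ be admissible and $B$ continuous. Assume that $B$ is admissible, or that (R) holds, or that $\eta$ is skew. Then the solution set of (3.1) is nonempty and compact.*

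*Proof* Take $\Psi(y,d)=\langle A(y),d\rangle$ and $\Phi(y,d)=\langle B(y),d\rangle$. The first case follows from Theorem 2.2, and the second from Theorem 2.4(ii). Lemma 1.1 reduces the third case to the second. □

**(II) Minimization under a variational-like inequality constraint.** Given $f:K\to R$, consider
$$\min\{f(x):x\in S_A\}.\tag{3.2}$$
This problem was studied in [4, Theorem 3.3] for $n=1$ and differentiable $f$, with both $f$ and $-f$ preinvex.

**Theorem 3.2** *Let $f$ be lower semicontinuous.*

*(i) If $A$ is admissible, or (R) holds, or $\eta$ is skew, then (3.2) has a solution.*

*(ii) If $A$ is admissible, there is a nonempty compact convex set $\Omega\subseteq S_A$, independent of $f$, with the following property. Whenever $f$ is preinvex, it is convex on $\Omega$, and $\min_\Omega f=\min_{S_A}f$.*

*Proof* If $A$ is admissible, Theorem 2.2 with $\Phi=0$ shows that $S_A$ is nonempty, compact and invex. In the other two cases of (i), $S_A$ is nonempty and compact by Theorem 2.4(i) and Lemma 1.1. Hence $f$ attains its minimum on $S_A$. For (ii), apply Theorem 2.1 to the compact invex set $S_A$. □
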